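\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Kernel-Smoothed Scores Without Asymptotics:\\ A Short Proof of the KL Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolving the empirical score with a Gaussian kernel is a training-free remedy for memorization in diffusion models. The main theorem of Gabriel, Ged, Han Veiga and Schertzer (2025) quantifies the gain through two bounds on the Kullback--Leibler divergence, derived from small-time asymptotics of the covariance of the sampling noise. We replace this derivation by a one-page, non-asymptotic argument. The noise is a gradient, so its derivative can be moved onto the mollifier, and Jensen's inequality then bounds the variance. The theorem needs a correction, because its original proof treats the volume of the data manifold as finite. On a linear subspace it is false as stated: we give a density that meets all its hypotheses and makes both expected divergences infinite. With the subspace made periodic, we prove both bounds for every positive $C^2$ density, the second in a stronger form. On the subspace itself, we prove the first bound under bounded support, and both bounds up to logarithmic factors for a class of light-tailed densities that contains the Gaussians.
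\end{abstract}

\section{Introduction}

A diffusion model turns noise into samples of a law $p_*$ by following an estimate of the score, built from $N$ data points. The most direct estimate, the empirical score, leads back to those points. The sampler must therefore be stopped at some noise level $t>0$, or the score must be regularized.

Gabriel, Ged, Han Veiga and Schertzer \cite{GGHS} regularize by convolution with a Gaussian of variance $h$. For data on a $k$-dimensional subspace, and in the Gaussian approximation of the sampling noise, their main result \cite[Theorem~4]{GGHS} says that the statistical error drops from $1/(Nt^{k/2})$ to $\log(1/t)/(Nh^{k/2})$, at the price of a bias $h^2/t$. Its proof applies Laplace's method to a two-point covariance, evaluates a $2k$-dimensional Gaussian integral through a block determinant, and expands the Jacobian of the denoiser.

This raises a question: \emph{how much of the covariance structure is needed to see the gain?} We show that none of its asymptotics is needed. The variance can be bounded directly, by inequalities that hold at every point and every time.

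\subsection{Our contributions}

\textbf{A short proof.} Theorem~\ref{thm:bv} bounds the bias and the variance of the mollified score. One integration in time gives the KL bounds (Theorem~\ref{thm:main}), with $h$ in place of $h^2/t$ and without the logarithm. The argument occupies Appendices~\ref{ap:conv}--\ref{ap:main}. Its only substantial input is the Girsanov inequality, which is also the starting point in \cite{GGHS}.

\textbf{A necessary correction.} Theorem~\ref{thm:main} is stated on a flat torus, whereas \cite{GGHS} works on a linear subspace. Some change is unavoidable, since both original inequalities can fail (Proposition~\ref{prop:false}).

\textbf{The Euclidean case.} Theorem~\ref{thm:euclid} gives versions of the bounds without periodicity. Neither this theorem nor the counterexample is used in the short proof.

All proofs are in Appendix~\ref{ap:proofs}.

\section{Related works}

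\paragraph{Score smoothing.} Smoothed empirical scores were proposed as samplers in \cite{SBS}, and their interpolation effect is studied in \cite{Chen}. Farghly et al.\ \cite{FPHDP} show that such smoothing adapts to the data manifold, and Yao and Paulin \cite{YP} analyze a moment-matched variant. The guarantees of these last two works concern a density at a fixed noise level. The closest work to ours is \cite{GGHS}, and we know of no other proof of its bounds. We take from it the model and the observation that mollification preserves gradients. The order of the variance in Theorem~\ref{thm:bv} was predicted there by a spectral heuristic.

\paragraph{Smoothed empirical measures.} Wibisono, Wu and Yang \cite{WWY} estimate a Lipschitz score by regularizing the score of a kernel density estimator. Up to logarithms, their bias and variance have the same orders as ours, and our bias bound uses the Lipschitz property in the same spirit. Goldfeld et al.\ \cite{GGNP} relate the error of a smoothed empirical measure to the $\chi^2$ mutual information, and show that tails can make it infinite. The proof of Theorem~\ref{thm:euclid}(i) applies their convexity argument cell by cell; such a localization appears in \cite{BJPR}.

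\paragraph{From scores to KL divergence.} The reduction by Girsanov's theorem is standard \cite{SDME,CCLLSZ}. In Theorem~\ref{thm:euclid}(ii) we also use the freedom to choose the comparison process, an idea from the variational bounds of \cite{TR,HLC}.

\section{Mathematical Background}

\textbf{Forward diffusion.} Let $Z\sim p_*$, let $B$ be an independent Brownian motion, and set $X_u=Z+B_u$. We write $\cG_u$ for the density of $B_u$, so that $\cG_u\star f(x)=\EE f(x+B_u)$ and $\cG_0\star f=f$. The density of $X_u$ is $p_u=\cG_u\star p_*$, and its score is $s_u=\nabla\log p_u$.

\textbf{Sampling noise.} Define
\[
 r_u(x,z):=\frac{\cG_u(x-z)}{p_u(x)},\qquad\text{so that}\qquad \EE\, r_u(x,Z)=1 .
\]
Spatial derivatives always act on $x$. The empirical score of i.i.d.\ points $x_1,\dots,x_N\sim p_*$ equals $s_u+\sum_i\nabla r_u(\cdot,x_i)/\sum_i r_u(\cdot,x_i)$. By the central limit theorem and Slutsky's lemma, $\sqrt N$ times its error converges in finite-dimensional distributions to the centered Gaussian field $\zeta$ with covariance
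\begin{equation}\label{eq:cov}
 \EE_D\big[\zeta_u(x)\zeta_{u'}(x')^{\mathrm T}\big]=\EE\big[\nabla r_u(x,Z)\nabla r_{u'}(x',Z)^{\mathrm T}\big].
\end{equation}
Here $\EE_D$ is the expectation over the sampling noise. In Euclidean space, $u\nabla r_u(x,z)=(z-m_u(x))\,r_u(x,z)$ with $m_u(x)=\EE[Z\mid X_u=x]$. Hence $u\zeta_u(x)$ is exactly the field $G(u,x)$ of \cite[Theorem~2]{GGHS}.

\textbf{Mollified score.} Theorems~3 and~4 of \cite{GGHS} concern the Gaussian approximation $s_u+N^{-1/2}\zeta_u$ of the empirical score, and so do all our results. Fix $T>0$. For $h\ge0$, let
\[
 \tilde s^N_u:=\cG_h\star\big(s_u+N^{-1/2}\zeta_u\big),\qquad
 dY_\tau=\tilde s^N_{T-\tau}(Y_\tau)\,d\tau+d\bar B_\tau,\qquad Y_0\sim\cG_T,
\]
where $\bar B$ is a Brownian motion. We denote by $q^N_{t,h}$ the law of $Y_{T-t}$ given $\zeta$; a path that explodes is sent to a cemetery state. The case $h=0$ is the sampler without mollification. The initialization error is $\varepsilon_T:=\KL(p_T\Vert\cG_T)$.

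\textbf{Girsanov inequality \cite{SDME,CCLLSZ}.} Let $Y'$ and $Y$ be diffusions on $[0,S]$ with unit diffusion matrix. Suppose that their drifts $f'$ and $f$ are locally bounded and locally Lipschitz in space, uniformly in time, and that $Y'$ does not explode. Then
\begin{equation}\label{eq:girsanov}
 \KL\big(\mathcal L(Y'_S)\Vert\mathcal L(Y_S)\big)\le \KL\big(\mathcal L(Y'_0)\Vert\mathcal L(Y_0)\big)+\frac12\int_0^S\EE\,|f'_\tau(Y'_\tau)-f_\tau(Y'_\tau)|^2\,d\tau .
\end{equation}
No Novikov condition is required: one stops both processes when they leave a large ball, and uses the lower semicontinuity of $\KL$.

\paragraph{Flat data manifold.} The data lie on $\cM\times\{0\}$ in the ambient space $\cM\times\RR^{d-k}$, with $k\ge1$. Either $\cM=\RR^k$, as in \cite{GGHS}, or $\cM$ is the torus $\RR^k/\ell\ZZ^k$ with any period $\ell>0$. The function $r_u$ does not depend on the normal coordinate $x^\perp$. The normal part of the score is $-x^\perp/u$, which mollification leaves unchanged. So $p_t$ and $q^N_{t,h}$ are product measures with the same normal factor $\mathcal N(0,t\,\mathrm{Id}_{d-k})$, and we may take $d=k$.

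\begin{assumption}\label{as:lip}
The law $p_*=p_0$ has a positive $C^2$ density on $\cM$, and there is $L\geq1$ such that $s_u$ is $L$-Lipschitz for all $u\in[0,T]$.
\end{assumption}

On the torus, every positive $C^2$ density satisfies this assumption (Appendix~\ref{ap:main}). The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p_*$, $\cM$ and $T$.

\section{Score Convolution and KL Divergence: a non-asymptotic study}

\subsection{Bias-variance bounds}

Since $\zeta$ is centered, the error of the mollified score splits exactly:
\[
 \EE_D|\tilde s^N_u(x)-s_u(x)|^2=\underbrace{|\cG_h\star s_u(x)-s_u(x)|^2}_{b_{u,h}(x)}+\frac1N\,\underbrace{\EE_D|\cG_h\star\zeta_u(x)|^2}_{v_{u,h}(x)} .
\]
The time reversal of $X$ has drift $s_{T-\tau}$. Taking it as $Y'$ in \eqref{eq:girsanov} gives
\begin{equation}\label{eq:loss}
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]\le\varepsilon_T+\frac12\int_t^T\EE\Big[b_{u,h}(X_u)+\frac1N v_{u,h}(X_u)\Big]du .
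\end{equation}

\begin{thm}\label{thm:bv}
Under Assumption~\ref{as:lip}, let $0<u\le T$ and $0\le h\le1$, with $h\le 1/(4L)$ if $\cM=\RR^k$. For all $x\in\cM$,
\[
 \text{(i)}\quad b_{u,h}(x)\le kL^2h,\qquad\qquad
 \text{(ii)}\quad v_{u,h}(x)\le\frac{C}{(u+h)^{1+k/2}}\;\Big(\cG_h\star\frac1{p_u}\Big)(x).
\]
\end{thm}

Thus the variance bound stops growing once $u$ falls below $h$. For the denoiser $m_t$ and $t\ll h$, it gives a variance of order at most $t^2/(Nh^{1+k/2})$. This is smaller by a factor $t/h$ than the order in \cite[Theorem~3(i)]{GGHS}, which should therefore be read as an upper bound.

\subsection{Performance of the mollified score}

Theorem~4 of \cite{GGHS} asserts that, for $t=t_N\ll h=h_N\to0$,
\begin{align}
 \EE_D\big[\KL(p_t\Vert q^N_{t,0})\big]&\le O\Big(\frac1{Nt^{k/2}}\Big)+\varepsilon_T,\label{eq:KL1}\\
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]&\le O\Big(\frac{h^2}{t}+\frac{\log(1/t)}{Nh^{k/2}}\Big)+\varepsilon_T.\label{eq:KL2}
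\end{align}
Its hypotheses, including those added in its appendix, are that $\cM=\RR^k$ and that $p_*$ is smooth and positive, with bounded and Lipschitz second derivatives. In finite volume, both statements follow from a single inequality.

\begin{thm}\label{thm:main}
Let $\cM$ be a torus and let $p_*$ be a positive $C^2$ density on $\cM$. For all $N\ge1$, $0<t<T$ and $0\le h\le1$,
\[
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]\le C\Big(h+\frac1{N(t+h)^{k/2}}\Big)+\varepsilon_T .
\]
In particular, \eqref{eq:KL1} and \eqref{eq:KL2} hold.
\end{thm}

In the variance term, mollification acts as if $N$ were multiplied by $(1+h/t)^{k/2}$, in line with the effective dataset size proposed in \cite{GGHS}. Unlike \eqref{eq:KL2}, the bound does not deteriorate as $t\to0$. The choice $h=N^{-2/(k+2)}$ gives $CN^{-2/(k+2)}+\varepsilon_T$ for every $t\in(0,T)$.

\subsection{The role of the volume}

The pointwise variance estimates of \cite{GGHS} carry a factor $1/p_*(x)$. The proof of their Theorem~4 averages these estimates over $x\sim p_u$ and absorbs the factor into a constant. But the mean of $1/p_*$ under $p_*$ is the volume of $\cM$. On $\RR^k$, that step fails for every admissible density, and the conclusion can fail with it.

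\begin{proposition}\label{prop:false}
Let $\cM=\RR^k$.

(i) If $p_*$ is positive, bounded and continuous, then $t^{k/2}\int_t^T\EE\,v_{u,0}(X_u)\,du\to\infty$ as $t\to0$.

(ii) Let $d=k=3$ and $p_*(z)\propto(1+|z|^2)^{-3}$. This density is smooth and positive, all its derivatives are bounded, and $\varepsilon_T<\infty$. Nevertheless, for all $N\ge1$, $0<t<T$ and $h\ge0$,
\[
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]=\infty .
\]
\end{proposition}

A Euclidean statement must therefore restrict the tails of $p_*$. We give two such statements.

\begin{thm}\label{thm:euclid}
(i) Let $0<t<T$, and let $p_*$ be any law on $\RR^d$ carried by $n$ disjoint Borel sets of diameter at most $\sqrt t$. Then
\[
 \EE_D\big[\KL(p_t\Vert q^N_{t,0})\big]\le\frac{e\,n}{2N}+\varepsilon_T .
\]
Hence \eqref{eq:KL1} holds for every law with bounded support in a $k$-dimensional subspace, and for every law on a compact $k$-dimensional submanifold.

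(ii) Let $\cM=\RR^k$ and let Assumption~\ref{as:lip} hold. Suppose that $p_*(z)\le Ce^{-c|z|^\alpha}$ for some $\alpha>0$, and that $p_*(\theta z)\ge c\,p_*(z)$ for all $z$ and all $\theta\in[0,1]$. Then, for all $N\ge1$ and all sufficiently small $0<t\le h$,
\begin{align*}
 \EE_D\big[\KL(p_t\Vert q^N_{t,0})\big]&\le C\,\frac{\log^{k/\alpha}(N/t)}{Nt^{k/2}}+\varepsilon_T,\\
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]&\le C\Big(\frac{h^2}t+\frac{\log^{k/\alpha}(1/h)}{Nh^{k/2}}\Big)+\varepsilon_T .
\end{align*}
\end{thm}

Part (ii) applies to Gaussian densities with $\alpha=2$, and it yields \eqref{eq:KL2} unchanged when $k\le\alpha$. The logarithmic factor is the volume of a ball that contains almost all the mass.

\section{Discussion}

Two elementary facts explain the gain from mollification. The sampling noise is a gradient, and convolution lets the wider of the two kernels absorb the derivative. Averaging the resulting bound over the data then costs a factor proportional to the volume they occupy. In the tails, the Gaussian approximation assigns to the score a noise of size $(Np_*(x))^{-1/2}$, which is what drives the counterexample.

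\paragraph{Limitations}
1.~We do not prove the literal statement of \cite[Theorem~4]{GGHS}, which is false. We obtain both of its rates together, without loss, only on the torus.
2.~We do not know whether the logarithmic factors of Theorem~\ref{thm:euclid}(ii) can be removed at fixed $T$. Proposition~\ref{prop:false}(i) shows that \eqref{eq:loss} cannot do so when $h=0$.
3.~Like the original theorem, our bounds and our counterexample concern the Gaussian approximation. They make no claim about the exact empirical score.

\appendix

\section{Proofs}\label{ap:proofs}

\subsection{Assumptions and conventions}\label{ap:conv}

For $0<u\le\max(T,1)$, the heat kernel on $\cM$ satisfies
\begin{equation}\label{eq:kernel}
 \cG_u\le Cu^{-k/2},\qquad |\nabla\cG_u|^2\le Cu^{-1-k/2}\,\cG_u,\qquad \Delta\log\cG_u\ge-k/u .
\end{equation}
On $\RR^k$ these can be read off the Gaussian density $\varphi_u$. On the torus, $\cG_u(x)=\sum_{j\in\ell\ZZ^k}\varphi_u(x+j)$, which gives the first bound. For the second, Cauchy--Schwarz yields $|\nabla\cG_u|^2/\cG_u\le u^{-2}\sum_j|x+j|^2\varphi_u(x+j)\le Cu^{-1}\cG_{2u}$. For the third, $\log\cG_u(x)+|x|^2/2u$ is a log-sum-exp of affine functions, hence convex.

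The covariance \eqref{eq:cov} is smooth for $u,u'>0$, and we work with a smooth version of $\zeta$. On the torus, convolutions then commute with derivatives and expectations. On $\RR^k$, Assumption~\ref{as:lip} and Taylor's formula give $p_*(x)\ge ce^{-L|x|^2}$, so that
\begin{equation}\label{eq:lower}
 p_u(x)\ge c\,e^{-|x|^2/(2(u+\kappa))},\qquad \kappa:=1/(2L),\quad 0\le u\le T .
\end{equation}
For $h\le1/(4L)$, the decay of $\cG_h$ therefore dominates the growth of $1/p_u$, and the same exchanges are valid.

\subsection{Proof of Theorem \ref{thm:bv}}\label{ap:bv}

\begin{proof}
(i) We have $b_{u,h}(x)=|\EE[s_u(x+B_h)-s_u(x)]|^2\le L^2\,\EE|B_h|^2=kL^2h$.

(ii) \textbf{Case $h\ge u$.} By \eqref{eq:cov}, $v_{u,h}(x)=\EE|\cG_h\star\nabla r_u(\cdot,Z)(x)|^2$. Move the derivative onto $\cG_h$, apply Jensen's inequality to the probability measure $\cG_u(y-Z)\,dy$, and use $\EE\,\cG_u(y-Z)=p_u(y)$:
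\[
 v_{u,h}(x)=\EE\,\bigg|\int_\cM\frac{\nabla\cG_h(x-y)}{p_u(y)}\,\cG_u(y-Z)\,dy\bigg|^2
 \le\int_\cM\frac{|\nabla\cG_h(x-y)|^2}{p_u(y)}\,dy .
\]
By \eqref{eq:kernel}, this is at most $Ch^{-1-k/2}\,\cG_h\star(1/p_u)(x)$.

\textbf{Case $h<u$.} Write $r=r_u(x,Z)$. From $\EE r=1$ we get $\EE\Delta r=0$. Since $\Delta r=r\Delta\log r+|\nabla r|^2/r$, it follows from \eqref{eq:kernel} that
\[
 \EE\,\frac{|\nabla r|^2}{r}=\Delta\log p_u(x)-\EE\big[r\,\Delta\log\cG_u(x-Z)\big]\le kL+\frac ku .
\]
Moreover $r\le Cu^{-k/2}/p_u(x)$. Hence $v_{u,0}(x)=\EE|\nabla r|^2\le Cu^{-1-k/2}/p_u(x)$, and Jensen's inequality gives
\[
 v_{u,h}\le\cG_h\star v_{u,0}\le Cu^{-1-k/2}\,\cG_h\star(1/p_u).
\]
In both cases the claim follows from $\max(u,h)\ge(u+h)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

\begin{proof}
The density $p_u$ is an average of translates of $p_*$. Thus $p_u\ge\min p_*>0$, and $\nabla p_u$ and $\nabla^2p_u$ are bounded uniformly in $u$. So is $\nabla s_u=\nabla^2p_u/p_u-\nabla p_u\nabla p_u^{\mathrm T}/p_u^2$, which proves Assumption~\ref{as:lip}. Inserting Theorem~\ref{thm:bv} into \eqref{eq:loss},
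\[
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]-\varepsilon_T
 \le\frac12\int_t^T\Big(kL^2h+\frac{C}{N(u+h)^{1+k/2}\min p_*}\Big)du
 \le C\Big(h+\frac1{N(t+h)^{k/2}}\Big).
\]
Taking $h=0$ gives \eqref{eq:KL1}. If $h\ge t$, then $h\le h^2/t$, which gives \eqref{eq:KL2}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}

\begin{proof}[Proof of (i)]
The substitution $z=x+\sqrt u\,w$ gives
\[
 u^{1+k/2}\,p_u(x)\,v_{u,0}(x)=\frac1{p_u(x)}\int|w-\sqrt u\,s_u(x)|^2\,\cG_1(w)^2\,p_*(x+\sqrt u\,w)\,dw .
\]
As $u\to0$, we have $p_u(x)\to p_*(x)$ and $\sqrt u\,s_u(x)=p_u(x)^{-1}\int w\,\cG_1(w)\,p_*(x+\sqrt u\,w)\,dw\to0$. The right-hand side therefore tends to $\int|w|^2\cG_1(w)^2dw$, a positive constant that does not depend on $x$. Fatou's lemma on $\RR^k$ gives $u^{1+k/2}\,\EE v_{u,0}(X_u)\to\infty$. It remains to integrate over $u\in[t,2t]$.
\end{proof}

\begin{proof}[Proof of (ii)]
By convexity, $\varepsilon_T\le\EE|Z|^2/2T<\infty$. We show that near each distant lattice point, with probability bounded below, the noise expels the sampler from a small ball. In this proof, constants may also depend on $N,t,h$.

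\textbf{The noise far from the origin.} Realize the noise as $\zeta_u=\nabla\eta_u$, where $\eta_u(x)=\int r_u(x,z)\sqrt{p_*(z)}\,W(dz)$ and $W$ is white noise on $\RR^3$. Then $\tilde s^N_u=\nabla\Phi_u$ with $\Phi_u=\cG_h\star(\log p_u+N^{-1/2}\eta_u)$. For $a\in\ZZ^3$, set
\[
 \lambda=(Np_*(a))^{-1/2},\qquad p^a(z)=\frac{p_*(a+z)}{p_*(a)},\qquad F^a_u(x)=\frac{\Phi_u(a+x)-\log p_*(a)}{\lambda},
\]
where $(u,x)$ ranges over $K=[t,T]\times\{|x|\le1\}$. Since $W$ is stationary, $F^a$ has the law of
\[
 \frac1\lambda\,\cG_h\star\log(\cG_u\star p^a)(x)+\int\cG_h\star\Big[\frac{\cG_u(\cdot-z)}{\cG_u\star p^a}\Big](x)\,\sqrt{p^a(z)}\;W(dz).
\]
We have $c(1+|z|)^{-6}\le p^a(z)\le C(1+|z|)^6$ uniformly in $a$, and $p^a\to1$ pointwise as $|a|\to\infty$. The first term therefore tends to $0$ in $C^2(K)$. The integrand in the second term converges pointwise to $\cG_{u+h}(x-z)$, together with each of its $(u,x)$-derivatives, and each derivative is dominated on $K$ by some $Ce^{-c|z|^2}$. By the It\^o isometry, the integral converges in mean square in every Sobolev space $H^m(K)$. By Sobolev embedding, $F^a$ converges in law in $C^2(K)$ to $F_u=\cG_{u+h}\star W$.

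The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron--Martin space \cite[Theorem~3.6.1]{Bog}. The support of $F$ thus contains $\cG_{u+h}\star g$ for every $g\in L^2(\RR^3)$. Taking $g(z)=|z|^2\mathbf 1_{|z|\le R}$ and $R\to\infty$, it contains $|x|^2+3(u+h)$. Now set $U_u(x)=\Phi_u(a+x)-\Phi_u(a)$ and $\beta=\frac14\min(T-t,\frac18)$. Let $E_a$ be the event that, everywhere on $K$,
\[
 \big|U/\lambda-|x|^2\big|<\beta,\qquad|\partial_uU/\lambda|<\beta,\qquad|\Delta U/\lambda-6|<\beta .
\]
This is an open condition on $F^a$, and $|x|^2+3(u+h)$ satisfies it. By the portmanteau theorem, $\mathbb P(E_a)\ge c$ for all large $|a|$.

\textbf{Expulsion.} Let $\chi$ be smooth, with $\mathbf 1_{|x|\le1/2}\le\chi\le\mathbf 1_{|x|\le1}$, and put $f=\chi e^{-U}$. On $E_a$,
\[
 \Big(-\partial_u+\nabla U\cdot\nabla+\frac12\Delta\Big)f
 =\Big(\partial_uU-\frac12\Delta U-\frac12|\nabla U|^2\Big)f+\frac12e^{-U}\Delta\chi
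 \le-\lambda f+Ce^{-4\beta\lambda},
\]
because $U\ge(\frac14-\beta)\lambda\ge4\beta\lambda$ wherever $\Delta\chi\ne0$. Set $f=0$ at the cemetery state. Since $f_T\le e^{\beta\lambda}$, It\^o's formula applied to $e^{\lambda\tau}f_{T-\tau}(Y_\tau-a)$ gives, conditionally on the noise,
\[
 \EE f_t(Y_{T-t}-a)\le e^{-\lambda(T-t)}e^{\beta\lambda}+CTe^{-4\beta\lambda}\le Ce^{-3\beta\lambda}.
\]
Let $P_a$ and $Q_a$ be the masses that $p_t$ and $q^N_{t,h}$ give to the ball of center $a$ and radius $\sqrt\beta$. As $f_t\ge e^{-2\beta\lambda}$ for $|x|\le\sqrt\beta$, we have $Q_a\le Ce^{-\beta\lambda}$ on $E_a$. The lower bound on $p^a$ gives $P_a\ge c\,p_*(a)$.

\textbf{Summation.} The balls are disjoint, so the data-processing inequality gives
\[
 \KL(p_t\Vert q^N_{t,h})\ge\sum_{a\in\ZZ^3}\Big(P_a\log\frac{P_a}{Q_a}-P_a+Q_a\Big),
\]
and every term is nonnegative. On $E_a$, for large $|a|$, the term indexed by $a$ is at least
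\[
 P_a(\beta\lambda+\log P_a-C)\ge c\,p_*(a)\,\lambda\ge c\,|a|^{-3}.
\]
Since $\mathbb P(E_a)\ge c$ and $\sum_{a\neq0}|a|^{-3}=\infty$, the expectation is infinite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:euclid}}

\begin{proof}[Proof of (i)]
Fix $z$ and write $r_u=r_u(\cdot,z)$. Both $p_u$ and $p_ur_u$ solve the heat equation, so
\[
 (\partial_u-\tfrac12\Delta)(p_ur_u^2)=-p_u|\nabla r_u|^2 .
\]
As $p_*$ has bounded support, $p_ur_u^2$ and its derivatives have Gaussian decay in $x$. Integrating over $[t,T]\times\RR^d$ gives
\[
 \int_t^T\!\!\int p_u|\nabla r_u|^2\,dx\,du\le\int\frac{\cG_t(x-z)^2}{p_t(x)}\,dx .
\]
Suppose that $z$ lies in one of the $n$ sets, say $S$, with $p_*(S)>0$. Let $Z'$ have law $p_*(\cdot\mid S)$. Then $p_t(x)\ge p_*(S)\,\EE\,\cG_t(x-Z')$, and by Jensen's inequality the last integral is at most
\[
 \frac1{p_*(S)}\,\EE\int\frac{\cG_t(x-z)^2}{\cG_t(x-Z')}\,dx=\frac{\EE\,e^{|z-Z'|^2/t}}{p_*(S)}\le\frac e{p_*(S)} .
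\]
Averaging over $z\sim p_*$ yields $\int_t^T\EE v_{u,0}(X_u)\,du\le en$, and \eqref{eq:loss} concludes. In the two examples one can take $n=O(t^{-k/2})$.
\end{proof}

\begin{proof}[Proof of (ii)]
We compare the sampler with a forward process whose outlying paths are quickly moved to the origin. Assume that $2t\le T$ and $0\le h\le 1/(8L)-2t$. Fix $R\ge1$ with $hR^2\le1$. For $0\le u\le T$ and $0\le w\le1/(2L)$, we have
\begin{equation}\label{eq:taylor}
\begin{gathered}
 |s_u(x)|\le C(1+|x|),\qquad |s_0|^2\le2L\log(\Vert p_*\Vert_\infty/p_*),\\
 p_u\ge c\,p_*,\qquad \cG_w\star(p_u^{\pm1})\le Ce^{w|s_u|^2}p_u^{\pm1}.
\end{gathered}
\end{equation}
The first bound holds because $s_u$ is $L$-Lipschitz and $\EE s_u(X_u)=0$. The other three come from
\[
 |\log p_u(x+y)-\log p_u(x)-s_u(x)\cdot y|\le L|y|^2/2 .
\]
Take, respectively, $u=0$ and $y=s_0(x)/L$; then $u=0$ and $y$ Gaussian, with Jensen's inequality; and finally $y=B_w$, with a Gaussian integral.

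\textbf{Choice of paths.} For a Lipschitz path $\gamma:[t,T]\to\RR^k$ with $\gamma_t=z$, define
\begin{align*}
 J(\gamma)&=\frac{|\gamma_T|^2}{2T}+\frac12\int_t^T\EE\,\Big|(\cG_h\star s_u)(\gamma_u+B_u)+\dot\gamma_u+\frac{B_u}u\Big|^2du,\\
 V(\gamma)&=\frac1{2N}\int_t^T\EE\,v_{u,h}(\gamma_u+B_u)\,du .
\end{align*}
The time reversal of $\gamma_u+B_u$ has drift $-\dot\gamma_u-B_u/u$. So \eqref{eq:girsanov} gives
\[
 \EE_D\big[\KL(\cG_t(\cdot-z)\Vert q^N_{t,h})\big]\le J(\gamma)+V(\gamma).
\]
Let $I_u$ be the mutual information between $Z$ and $X_u$. For every law $q$, the chain rule reads $\KL(p_u\Vert q)=\EE\,\KL(\cG_u(\cdot-Z)\Vert q)-I_u$. In particular, $\EE|Z|^2/2T=\varepsilon_T+I_T$. The I-MMSE identity \cite{GSV}, valid when $\EE|Z|^2<\infty$, states that
\[
 I_t-I_T=\frac12\int_t^T\frac{\EE|m_u(X_u)-Z|^2}{u^2}\,du=\frac12\int_t^T\EE\,\Big|s_u(X_u)+\frac{B_u}u\Big|^2du .
\]
Write $\bar z$ for the constant path at $z$. Since $\EE[B_u/u\mid X_u]=-s_u(X_u)$, these identities and Theorem~\ref{thm:bv}(i) give
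\[
 \EE J(\bar Z)-I_t=\varepsilon_T+\frac12\int_t^T\EE\,b_{u,h}(X_u)\,du\le\varepsilon_T+Ch .
\]
We use $\bar z$ when $|z|\le R$. When $|z|>R$, we use $\gamma^z_u=(1-(u-t)/\delta)_+\,z$ with $\delta=t\sqrt{p_*(z)/\Vert p_*\Vert_\infty}\le t$. As $J\ge0$,
\begin{equation}\label{eq:split}
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]\le\varepsilon_T+Ch+\EE\big[\mathbf 1_{|Z|\le R}V(\bar Z)\big]+\EE\big[\mathbf 1_{|Z|>R}(J+V)(\gamma^Z)\big].
\end{equation}

\textbf{Inside the ball.} Let $\rho=\cG_{u+h}\star(p_*\mathbf 1_{|\cdot|\le R})$. By Theorem~\ref{thm:bv}(ii),
\[
 \EE\big[\mathbf 1_{|Z|\le R}\,v_{u,h}(X_u)\big]\le\frac C{(u+h)^{1+k/2}}\int\frac{\rho}{p_u}\,dx .
\]
For $|x|>R$ we have $\rho(x)\le\Vert p_*\Vert_\infty e^{-(|x|-R)^2/(2(u+h))}$. Since $h\le\kappa/2$, the bound \eqref{eq:lower} provides a constant $A$, depending only on $\kappa$ and $T$, such that $\rho/p_u\le Ce^{-c|x|^2}$ for $|x|>AR$. For $|x|\le AR$, the bounds \eqref{eq:taylor} and $hR^2\le1$ give $\rho\le\cG_h\star p_u\le Cp_u$. Hence $\int\rho/p_u\le CR^k$, and the first expectation on the right of \eqref{eq:split} is at most $CR^k/(N(t+h)^{k/2})$.

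\textbf{Outside the ball.} By \eqref{eq:taylor}, $J(\gamma^z)\le C(|z|^2+|z|^2/\delta+\log(T/t))\le C|z|^2/\delta$. Therefore, for some $c_0>0$,
\[
 \EE\big[\mathbf 1_{|Z|>R}J(\gamma^Z)\big]\le\frac Ct\int_{|z|>R}|z|^2\sqrt{p_*(z)}\,dz\le\frac Ct\,e^{-c_0R^\alpha}.
\]
By Theorem~\ref{thm:bv}(ii), the integrand of $V(\gamma^z)$ is at most $C(u+h)^{-1-k/2}H_u$, where $H_u=\cG_{u+h}\star(1/p_u)(\gamma^z_u)$. If $u\ge t+\delta$, then $\gamma^z_u=0$ and $H_u\le C$ by \eqref{eq:lower}. If $u<t+\delta$, then $2L(u+h)\le1/4$, and \eqref{eq:taylor} together with $p_*(\theta z)\ge c\,p_*(z)$ gives
\[
 H_u\le Cp_*(\gamma^z_u)^{-5/4}\le Cp_*(z)^{-5/4}.
\]
Thus $V(\gamma^z)\le Cp_*(z)^{-3/4}/(N(t+h)^{k/2})$. Since $\int p_*^{1/4}<\infty$, we conclude from \eqref{eq:split} that
\[
 \EE_D\big[\KL(p_t\Vert q^N_{t,h})\big]\le\varepsilon_T+C\Big(h+\frac{R^k}{N(t+h)^{k/2}}+\frac{e^{-c_0R^\alpha}}t\Big).
\]
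Choose $c_0R^\alpha=\log(N/t)$ when $h=0$, and $c_0R^\alpha=2\log(1/h)$ when $h\ge t$. For small $t$ and $h$, both choices satisfy $R\ge1$ and $hR^2\le1$, and they give the two stated bounds.
\end{proof}

\end{document}
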